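\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\mathsf{conv}\,}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\title{On the Number of Small Semidefinite Blocks\\ Needed to Convexify Spectral Sets}
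\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao described the convex hull of a spectral set $\lambda^{-1}(\calC)$ without assuming that $\calC$ is invariant. For the eigenvalue map on $n\times n$ real symmetric matrices and polyhedral $\calC$, this description can be written with at most $2n$ linear matrix inequalities (LMIs) of order $n$. We ask how far the order can be lowered in an exact extended formulation. If $\calC$ is any single non-constant spectrum, we show that $2^{\Omega(n)}$ LMIs are needed once their order is at most $n/100$, even when linear constraints and auxiliary variables are free. This follows from a lower bound for general $\calC$, expressed through the spectra that maximize a linear function. For a single spectrum with $n\ge3$ distinct entries, we determine the logarithm of the least number of $2\times2$ LMIs up to an absolute constant factor. For evenly spaced eigenvalues and large $n$, this number lies between $1.16^n$ and $1.25^n$. In that case the number of LMIs stays exponential up to order $(1/9-\epsilon)n$ and is polynomial from order $n/6$ on.
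\end{abstract}

\section{Introduction}

This paper concerns the size of exact conic formulations of convexified spectral sets. We work in the two matrix examples of an FTvN system $(\mathbb V,\R^n,\lambda)$~\cite{Gowda}, and write $\calK$ for the range of $\lambda$:
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} $\mathbb V=\Sym^n$ is the space of real symmetric matrices, $\lambda$ lists the eigenvalues in non-increasing order, and $\calK=\{u:u_1\ge\cdots\ge u_n\}$.
\item\label{E2} $\mathbb V=\R^{n\times n'}$ with $n\le n'$, $\lambda$ lists the singular values in non-increasing order, and $\calK=\{u:u_1\ge\cdots\ge u_n\ge0\}$.
\end{enumerate}
In both cases $\ip XY\le\ip{\lambda(X)}{\lambda(Y)}$. A set $\calC\subseteq\R^n$ is \emph{feasible} if it meets $\calK$. For every feasible $\calC$, invariant or not, Zhao~\cite[Theorem~3.2]{Zhao} proved that
\begin{equation}\label{eq:zhao}
\conv\lambda^{-1}(\calC)=\{Y\in\mathbb V:\ \lambda(Y)-u\in\calK^\circ\ \text{ for some }u\in\conv(\calC\cap\calK)\},
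\end{equation}
where $\calK^\circ$ is the polar cone. In~\ref{E1}, the condition $\lambda(Y)-u\in\calK^\circ$ fixes the trace of $Y$ and bounds the sums of its $j$ largest eigenvalues. Each bound can be modeled by two LMIs of order $n$ and one linear inequality~\cite[Section~4.2]{BN}. So for polyhedral $\calC$, formula~\eqref{eq:zhao} needs at most $2n$ LMIs of order $n$ besides linear constraints. Related formulations appear in~\cite{SS}. When $\calC$ is a single point, the hull is a Schur--Horn orbitope~\cite{SSS}.

Large LMIs are expensive, so a natural way to improve on~\eqref{eq:zhao} is to trade them for a moderate number of smaller ones. Sometimes no trade is possible: the cone $\Sym^n_+$ has no formulation with LMIs of order less than $n$, by Fawzi~\cite{F19} for $n=3$ and Averkov~\cite{Av} in general. However, a non-invariant constraint such as $u_i-u_{i+1}\ge1$ can keep the eigenvalues apart, and we will see examples where order two then suffices. An obstruction to existence says nothing about these sets. What matters for them is the \emph{number} of LMIs.

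The closest bounds on this number concern other sets. Fawzi and Parrilo~\cite{FP} gave an exponential bound for the cut polytope when the order $k$ is fixed. Building on~\cite{F21}, Song and Parrilo~\cite{SP} showed that constant-factor approximations of the unit-trace slice of $\Sym^n_+$ need $\exp(\Omega(\min\{\sqrt n,n/k\}))$ LMIs of order $k$. This bound is trivial when $k$ is proportional to $n$. They also obtained bounds exponential in $n$, but only for formulations that test semidefiniteness on fixed subspaces and have no auxiliary variables. On the constructive side, Scheiderer~\cite{Sch25} proved that order two suffices for compact convex semialgebraic sets with Nash-smooth, positively curved boundary. We are not aware of an earlier superpolynomial lower bound for the hull of a simple spectrum that allows auxiliary variables and LMIs of linear order.

\subsection{Main Contributions}

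\begin{enumerate}[label=(\alph*)]
\item We show that an exact formulation of $\conv\lambda^{-1}(\calC)$ yields a covering of certain matrix orbits by positive semidefinite cones on \emph{fixed} subspaces. This removes the auxiliary variables from the problem. A converse holds in~\ref{E1} for a single spectrum with distinct entries (Theorem~\ref{thm:main}).
\item We deduce explicit lower bounds in~\ref{E1} and~\ref{E2} (Theorem~\ref{thm:lower}). For \emph{every} single non-constant spectrum, they give $2^{\Omega(n)}$ LMIs at all orders up to $n/100$ (Corollary~\ref{cor:all}).
\item In~\ref{E1}, for a single spectrum with distinct entries, our bound at order two is optimal up to a constant factor in the exponent (Theorem~\ref{thm:upper}). For evenly spaced eigenvalues, the change from exponentially to polynomially many LMIs occurs between the orders $(1/9-o(1))n$ and $n/6$ (Corollary~\ref{cor:even}).
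\end{enumerate}
All results concern exact formulations with real symmetric LMIs. We make no claim about approximations, and we do not close the gap between $1/9$ and $1/6$.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_E$ for the orthogonal projector onto a subspace $E$. For $m\in\R^N$, let $\bar m$ be the mean of its entries, and let $\calO(m)\subseteq\Sym^N$ be the set of matrices with eigenvalues $m_1,\dots,m_N$. For nonzero $m\ge0$, put
\[
D(m):=\sum_{i=1}^N\log\frac{\bar m}{m_i}\in[0,\infty],\qquad
\rho(m):=\frac{(\sum_i\sqrt{m_i})^2}{\sum_i m_i}\in[1,N].
\]
Both $D(m)$ and $N-\rho(m)$ are scale invariant, and they vanish exactly when $m$ is constant.

\section{Preliminaries}

We first define the quantity to be bounded.

\begin{definition}[Lift]
Let $k\ge2$. A \emph{$(k,r)$-lift} of $\calS\subseteq\mathbb V$ is a representation
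\[
\calS=\{Y:\ \exists\,z\ \text{ with }(Y,z)\in\mathcal P\ \text{ and }\ L_i(Y,z)\succeq0,\ i=1,\dots,r\},
\]
where $\mathcal P$ is a polyhedron and each $L_i$ is an affine map into symmetric matrices of order at most $k$. Let $\nu_k(\calC)$ be the least $r$ for which $\conv\lambda^{-1}(\calC)$ has a $(k,r)$-lift, or $\infty$ if there is none. For $u\in\calK$, let $\nu_k(u):=\nu_k(\{u\})$.
\end{definition}

Thus $\nu_2$ counts three-dimensional second-order cones. Linear constraints are free, which only strengthens the lower bounds.

The next lemma is the factorization theorem of Gouveia, Parrilo and Thomas~\cite{GPT}, with one family of factors chosen semialgebraically. Appendix~\ref{app:fact} contains a proof of this version.

\begin{lemma}\label{lem:fact}
Let $\calS\neq\emptyset$ have a $(k,r)$-lift. For $v$ in a unit sphere, let $\ell_v$ be an affine function that is nonnegative on $\calS$, with coefficients polynomial in $v$. Then there is a finite decomposition
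\[
\ell_v(Y)=\sum_i\ip{A_i(v)}{B_i(Y)}\qquad(Y\in\calS),
\]
where $A_i(v),B_i(Y)\in\Sym^{k_i}_+$, the maps $A_i$ are semialgebraic, all $k_i\le k$, and at most $r$ of the $k_i$ exceed one.
\end{lemma}

We will compare lifts with the following coverings, which use a variant of the factor-width cones of~\cite{BCPT}.

\begin{definition}[Covering Number]
Subspaces $E_1,\dots,E_R\subseteq\R^N$ \emph{cover} $m\in\R^N_+$ if every $M\in\calO(m)$ is a sum of matrices $M_i\succeq0$ with $\operatorname{range}M_i\subseteq E_i$. Let $\cov_d(m)$ be the least number of subspaces of dimension at most $d$ that cover $m$, or $\infty$ if there is no such finite family.
\end{definition}

\begin{definition}[Gap Vector]
A nonzero vector $m$ is a \emph{gap vector} of a feasible set $\calC$ if there are $c\in\calK$, a maximizer $u$ of $\ip c\cdot$ over $\conv(\calC\cap\calK)$, and indices $a<b$ such that one of the following holds:
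\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} $c_a=\cdots=c_{b-1}>c_b$ and $m=(u_i-u_b)_{a\le i<b}$;
\item\label{G2} $c_a>c_{a+1}=\cdots=c_b$ and $m=(u_a-u_i)_{a<i\le b}$.
\end{enumerate}
\end{definition}

\begin{example}
For $u\in\calK$, put $u^{<j}:=(u_i-u_j)_{i<j}$ and $u^{>j}:=(u_j-u_i)_{i>j}$. Whenever they are nonzero, these are gap vectors of $\{u\}$. Indeed, take $c=(1,\dots,1,0,\dots,0)$ with $j-1$ or $j$ ones, respectively.
\end{example}

Finally, we recall Gordon's escape theorem. The form below combines Gaussian concentration with the bound $\Ex\min_{x\in\calT}\|\Gamma x\|\ge\sqrt{q-1}-\omega$, which follows from~\cite{Gordon} for a $q\times N$ standard Gaussian matrix $\Gamma$.

\begin{lemma}[\cite{Gordon}]\label{lem:gordon}
Let $\calT$ be a closed set of unit vectors in $\R^N$, and suppose that $\Ex\max_{x\in\calT}\ip gx\le\omega\le\sqrt{q-1}$ for a standard Gaussian vector $g$. Then a uniformly random subspace of codimension $q$ meets $\calT$ with probability at most $\exp(-(\sqrt{q-1}-\omega)^2/2)$.
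\end{lemma}

\section{Main Results}

All our bounds pass through the following comparison. For $u\in\calK$ and $1\le j<n$, put
\[
s_j:=(u_j+u_{j+1})/2,\qquad w^j:=(|u_i-s_j|)_{i=1}^n.
\]

\begin{theorem}\label{thm:main}
Let $k\ge2$.
\begin{enumerate}[label=(\roman*)]
\item In~\ref{E1} and~\ref{E2}, every gap vector $m$ of a feasible set $\calC$ satisfies
\[
\cov_{k-1}(m)\le(k-1)\,\nu_k(\calC).
\]
\item In~\ref{E1}, if $u\in\calK$ has distinct entries, then
\[
\nu_k(u)\le n\sum_{j=1}^{n-1}\cov_{k-1}(w^j).
\]
The lift that gives this bound uses no linear inequalities.
\end{enumerate}
\end{theorem}

For part~(i) we differentiate a factorization at a generic point. Scheiderer~\cite{Sch18} and Fawzi~\cite{Fsep} used expansions at generic points to rule out lifts altogether. Here the second-order term is used to count blocks.

\begin{lemma}\label{lem:delift}
Let $m\in\R^N_+$. Suppose that
\[
v^\top Wv=\sum_i\ip{A_i(v)}{B_i(W)}
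\]
for all unit vectors $v\in\R^{N+1}$ and all $W\in\calO((m,0))$, with factors as in Lemma~\ref{lem:fact}. Then $\cov_{k-1}(m)\le(k-1)r$.
\end{lemma}

\begin{proof}
The maps $F_i:=A_i^{1/2}$ are semialgebraic, so they are all differentiable at some point $v_0$ of the sphere~\cite[Chapter~7]{vdD}. Write $F_i'[h]$ for the derivative at $v_0$ in the direction $h\in v_0^\perp$, and let $\Pi_i$ be the projector onto $\ker F_i(v_0)$. The positive semidefinite matrix $\Pi_iF_i(v)\Pi_i$ vanishes at $v_0$. Its derivatives along $h$ and $-h$ are therefore both positive semidefinite, which gives
\begin{equation}\label{eq:corner}
\Pi_iF_i'[h]\Pi_i=0.
\end{equation}
Let $(f_{il})_l$ be an orthonormal basis of the range of $F_i(v_0)$. Define linear maps $J_{il}$ on $v_0^\perp$ by $J_{il}h:=\Pi_iF_i'[h]f_{il}$. If some $J_{il}$ is nonzero, then both the range and the kernel of $F_i(v_0)$ are nonzero. In that case $k_i\ge2$, and both spaces have dimension at most $k-1$. So at most $(k-1)r$ of the maps are nonzero, and each has rank at most $k-1$.

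Identify $v_0^\perp$ with $\R^N$. Given $M\in\calO(m)$, extend it to $W\in\calO((m,0))$ by setting $Wv_0=0$. With $B_i:=B_i(W)$, we have
\[
v^\top Wv=\sum_i\|B_i^{1/2}F_i(v)\|_F^2 .
\]
Taking $v=v_0$ shows that $B_i^{1/2}F_i(v_0)=0$, that is, $B_i^{1/2}=B_i^{1/2}\Pi_i$. Now move $v$ along a curve through $v_0$ with velocity $h$, and compare the second-order terms. Using~\eqref{eq:corner}, we obtain
\[
h^\top Mh=\sum_i\|B_i^{1/2}\Pi_iF_i'[h]\|_F^2=\sum_{i,l}(J_{il}h)^\top B_i(J_{il}h).
\]
Hence $M=\sum_{i,l}J_{il}^\top B_iJ_{il}$. The maps $J_{il}$ do not depend on $M$, so the ranges of the nonzero $J_{il}^\top$ cover $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $c,u,a,b$ define $m$, and put $N:=b-a$. For a unit vector $v\in\R^{N+1}$ and $W\in\calO((m,0))$, form $X(v)$ from $\diag(c)$ and $Y(W)$ from $\diag(u)$ by replacing the principal blocks on the indices $a,\dots,b$ with
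\[
\begin{array}{llll}
c_aI-(c_a-c_b)vv^\top&\text{and}&u_bI+W&\text{in case~\ref{G1}},\\[2pt]
c_bI+(c_a-c_b)vv^\top&\text{and}&u_aI-W&\text{in case~\ref{G2}}.
\end{array}
\]
In~\ref{E2} these matrices are positive semidefinite, and we pad them with zero columns. In all cases $\lambda(X(v))=c$ and $\lambda(Y(W))=u$.

Put $\ell_v(Y):=(\ip cu-\ip{X(v)}Y)/(c_a-c_b)$. For $Y\in\lambda^{-1}(\calC)$ we have $\ip{X(v)}Y\le\ip c{\lambda(Y)}\le\ip cu$, so $\ell_v\ge0$ on $\conv\lambda^{-1}(\calC)$. This hull contains $Y(W)$ by~\eqref{eq:zhao}, and direct substitution gives $\ell_v(Y(W))=v^\top Wv$. Lemmas~\ref{lem:fact} and~\ref{lem:delift} now apply.

(ii) By~\eqref{eq:zhao} and Ky Fan's maximum principle, $\conv\lambda^{-1}(u)$ consists of the matrices $Y$ with $\tr Y=\sum_iu_i$ such that $\ip PY\le u_1+\dots+u_j$ for all $j<n$ and all orthogonal projectors $P$ of rank $j$.

For each $j$, choose matrices $V_{ji}\in\R^{n\times(k-1)}$ whose ranges form a smallest cover of $w^j$. For $1\le l\le n$, put $x_{jil}(P):=(V_{ji}^\top Pe_l,\,1)\in\R^k$. Let $\calS$ be the set of $Y$ with $\tr Y=\sum_iu_i$ for which there exist $B_{jil}\in\Sym^k_+$ satisfying
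\begin{equation}\label{eq:lift}
u_1+\dots+u_j-\ip PY=\sum_{i,l}x_{jil}(P)^\top B_{jil}\,x_{jil}(P)
\end{equation}
for all $j$ and all $P$ of rank $j$. These are linear equations in $(Y,B)$, so finitely many of them imply the rest. Thus $\calS$ has a lift of the required size, and clearly $\calS\subseteq\conv\lambda^{-1}(u)$.

As $\calS$ is convex, it remains to show that it contains each $Y\in\lambda^{-1}(u)$. Fix $j$, and let $Q$ be the projector onto the top $j$ eigenvectors of $Y$. Then $M:=(Y-s_jI)(2Q-I)$ lies in $\calO(w^j)$. Expanding $(P-Q)^2=P+Q-PQ-QP$ and using $QY=YQ$ gives
\begin{equation}\label{eq:identity}
\tr\big(M(P-Q)^2\big)=\ip{Q-P}{Y-s_jI}=u_1+\dots+u_j-\ip PY.
\end{equation}
Write $M=\sum_iV_{ji}G_iV_{ji}^\top$ with $G_i\succeq0$. Let $H_{il}:=[\,I,\ -V_{ji}^\top Qe_l\,]$, so that $H_{il}\,x_{jil}(P)=V_{ji}^\top(P-Q)e_l$. By~\eqref{eq:identity}, the matrices $B_{jil}:=H_{il}^\top G_iH_{il}$ satisfy~\eqref{eq:lift}.
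\end{proof}

\begin{remark}
Identity~\eqref{eq:identity} is familiar from Hartree--Fock theory, see for instance~\cite{BBHS}. The idea of building small blocks from squared differences $(\phi(P)-\phi(Q))^2$ also underlies~\cite{Sch25}.
\end{remark}

\subsection{First Result}

Coverings can be counted by rotating the covered matrix at random. This yields the following bounds.

\begin{theorem}\label{thm:lower}
In~\ref{E1} or~\ref{E2}, let $m\in\R^N_+$ be a gap vector of a feasible set $\calC$.
\begin{enumerate}[label=(\roman*)]
\item We have $\nu_2(\calC)\ge\exp(D(m)/2)$.
\item If $2\le k\le N-\rho(m)$, then
\[
\nu_k(\calC)\ge\frac1{k-1}\exp\Big(\frac{(N-\rho(m)-k)^2}{8N}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:all}
In~\ref{E1} or~\ref{E2}, let $n\ge3$ and let $u\in\calK$ be non-constant. Then
\[
\nu_2(u)\ge(9/8)^{(n-2)/8},\qquad\text{and}\qquad \nu_k(u)\ge k^{-1}\exp(2\cdot10^{-6}n)\quad\text{for }2\le k\le n/100.
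\]
\end{corollary}

Two extreme cases help to place these bounds.

\begin{example}
In~\ref{E1}, take $\calC=\R^n_+$, $c=-e_n$ and $u=e_1$. Then $m=e_1\in\R^{n-1}$ is a gap vector. Finitely many proper subspaces cannot contain every line, so Theorem~\ref{thm:main}(i) gives $\nu_k(\calC)=\infty$ for $k<n$. This recovers the result of~\cite{F19,Av} quoted above.

If instead $\calC$ is the Euclidean unit ball, then $u=c/\|c\|$ and every gap vector is constant. Theorem~\ref{thm:lower} then gives nothing, in line with the fact that the Frobenius ball needs only $O(n^2)$ LMIs of order two. So Corollary~\ref{cor:all} does not extend to all sets $\calC$.
\end{example}

The corollary relies on the fact that every non-constant spectrum has a gap vector that is far from constant.

\begin{lemma}\label{lem:spread}
Let $n\ge3$, let $t:=\lfloor(n+1)/4\rfloor$, and let $u\in\calK$ be non-constant. Then one of $u^{<3t}$ and $u^{>t}$ is a nonzero vector $m\in\R^N_+$ with
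\[
D(m)\ge t\log(9/8)\qquad\text{and}\qquad N-\rho(m)\ge0.057\,t.
\]
\end{lemma}

\begin{proof}
Put $\alpha:=u_t-u_{2t}$ and $\beta:=u_{2t}-u_{3t}$. If $\alpha\ge\beta$ and $u_1>u_{3t}$, take $m=u^{<3t}$. Its entries with $i\le t$ are at least $2\beta$, and those with $2t\le i<3t$ are at most $\beta$. Otherwise $\alpha\le\beta$ and $u_t>u_n$, and we take $m=u^{>t}$. Its entries with $3t\le i<4t$ are at least $2\alpha$, and those with $t<i\le2t$ are at most $\alpha$.

In both cases $m\neq0$, and its entries split into singletons and $t$ pairs $(x,y)$ with $x\ge2y$. Under such a splitting, $D$ is superadditive by the AM--GM inequality, and $\rho$ is subadditive by the Cauchy--Schwarz inequality. (Here we put $\rho(0):=0$, and if $m$ has a zero entry then $D(m)=\infty$.) Each pair has $D\ge\log(9/8)$ and $\rho\le1+2\sqrt2/3<2-0.057$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
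Suppose that $E_1,\dots,E_R$ cover $m$ and have dimension $k-1$. By Theorem~\ref{thm:main}(i), it suffices to bound $R$ from below. For $M\in\calO(m)$, the matrix $M/\tr M$ is a convex combination of matrices $xx^\top$, where each $x$ is a unit vector in $\operatorname{range}M\cap\bigcup_iE_i$. Hence, for every symmetric $Z$, one of these vectors satisfies
\begin{equation}\label{eq:average}
x^\top Zx\le\ip ZM/\tr M.
\end{equation}
Let $M=U\diag(m)U^\top$ with $U$ Haar distributed on the orthogonal group.

(i) Here the $E_i$ are lines. If $m$ has a zero entry, then the range of $M$ almost surely contains none of them, so no finite cover exists. Otherwise, taking $Z=M^{-1}$ in~\eqref{eq:average} shows that one of the lines has a unit vector $x$ with $x^\top M^{-1}x\le1/\bar m$. For a fixed unit vector $x$, computing the volume of an ellipsoid in polar coordinates gives
\[
\Ex\,(x^\top M^{-1}x)^{-N/2}=\textstyle\prod_i\sqrt{m_i}.
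\]
By Markov's inequality, $x^\top M^{-1}x\le1/\bar m$ has probability at most $e^{-D(m)/2}$. The union bound gives $R\ge e^{D(m)/2}$.

(ii) Let $Z$ be the pseudo-inverse of $M^{1/2}$, and put $\gamma:=\tr M^{1/2}/\tr M$. By~\eqref{eq:average}, some $E_i$ meets the set $\calT_M$ of unit vectors in the ellipsoid $\{\sqrt\gamma\,M^{1/4}y:\|y\|\le1\}$. For fixed $M$ and a standard Gaussian $g$,
\[
\Ex\max_{x\in\calT_M}\ip gx\le\sqrt\gamma\;\Ex\|M^{1/4}g\|\le\sqrt{\gamma\tr M^{1/2}}=\sqrt{\rho(m)}.
\]
We have $\calT_M=U\calT_{\diag(m)}$, and $U^\top E_i$ is uniformly random of codimension $N-k+1$. Lemma~\ref{lem:gordon} and the union bound give
\[
\log R\ge\tfrac12\big(\sqrt{N-k}-\sqrt{\rho(m)}\big)^2\ge\frac{(N-k-\rho(m))^2}{8N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Apply Theorem~\ref{thm:lower} to the vector in Lemma~\ref{lem:spread}, noting that $t\ge(n-2)/4$ and $N\le n$. If $2\le k\le n/100$, then $n\ge200$ and $N-\rho(m)-k\ge0.004\,n$.
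\end{proof}

\subsection{Second Result}

We now examine how tight Theorem~\ref{thm:lower} is. From here on we work in~\ref{E1}. For $u\in\calK$ with distinct entries, define
\[
\Lambda(u):=\max_{1\le j<n}\ \max\{D(u^{<j+1}),\,D(u^{>j})\}.
\]

\begin{theorem}\label{thm:upper}
In~\ref{E1}, let $n\ge3$ and let $u\in\calK$ have distinct entries.
\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $C_0$ such that $\tfrac12\Lambda(u)\le\log\nu_2(u)\le C_0\Lambda(u)$.
\item Let $\epsilon\in(0,1)$ and $\kappa\ge1$. Suppose that $\max_iw^j_i\le\kappa\,\overline{w^j}$ and $\max_iw^j_i\le n^\kappa\min_iw^j_i$ for every $j$. If $n\ge n_0(\epsilon,\kappa)$ and
\[
k\ge n-\min_j\rho(w^j)+\epsilon n,
\]
then $\nu_k(u)\le n^{C_1}$, where $C_1$ depends only on $\kappa$.
\end{enumerate}
\end{theorem}

\begin{example}[A Sharp Threshold]
Let $n$ be even. Put $u_i=n^2-i$ for $i\le n/2$, and $u_i=-i$ otherwise. Then $\rho(u^{<n})=n/2+O(\sqrt n)$. Each $w^j$ has entries in $[1/2,\,n^2+n]$ and mean at least $n^2/2$. So part~(ii) applies with $\kappa=3$, and $\rho(w^j)\ge\sum_iw^j_i/\max_iw^j_i\ge n/2-1$. For fixed $\epsilon$ and large $n$, it follows that $\nu_k(u)$ is finite but at least $2^{\Omega(n)}$ for $2\le k\le(1/2-\epsilon)n$, and is polynomial for $k\ge(1/2+\epsilon)n$. Hence the range of $k$ in Theorem~\ref{thm:lower}(ii) cannot in general be extended by any $\epsilon n$.
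\end{example}

Our covers will consist of random subspaces. A \emph{$(d,L)$-sampler} is a measurable map $T$ that assigns to each $d$-dimensional subspace $E\subseteq\R^n$ a matrix $0\preceq T(E)\preceq LI$ with range in $E$. Its \emph{mean} is $\Ex\,T(E)$ for uniformly random $E$. The first lemma below turns samplers into covers, and the other two construct samplers.

\begin{lemma}\label{lem:sample}
Let $m\in[0,1]^n$, $\tau\in(0,1]$ and $d,L\ge1$. If some $(d,L)$-sampler has mean within $\tau/(4n)$ of $\diag(m)$ in operator norm, then $\cov_d(m+\tau\one)=O(L(n/\tau)^5)$.
\end{lemma}

\begin{proof}
Put $\sigma:=\tau/(4n)$. In the entrywise maximum norm, $\calO(m)$ has a $\sigma$-net of at most $(3/\sigma)^{n^2}$ of its own points. For a net point $M=U\diag(m)U^\top$, the sampler $T_M(E):=UT(U^\top E)U^\top$ has mean within $\sigma$ of $M$. Each entry $(T_M)_{ab}$ is bounded in absolute value both by $L$ and by $((T_M)_{aa}+(T_M)_{bb})/2$, so its second moment is at most $2L$.

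Draw independent uniform subspaces $E_1,\dots,E_R$. By Bernstein's inequality, a given entry of $R^{-1}\sum_iT_M(E_i)$ deviates from its mean by more than $\sigma$ with probability at most $2\exp(-R\sigma^2/(8L))$. So for some $R=O(Ln^2\sigma^{-2}\log(3/\sigma))$, there is a choice of the $E_i$ with no such deviation at any net point.

Every $M'\in\calO(m)$ is then entrywise within $3\sigma$ of one of these averages. Subtracting that average from $M'+\tau I$ leaves a diagonally dominant matrix with nonnegative diagonal. Such a matrix is a nonnegative combination of the matrices $xx^\top$ with $x=e_a$ or $x=e_a\pm e_b$. Adding these $n^2$ lines to the $E_i$ gives the cover.
\end{proof}

\begin{lemma}\label{lem:lines}
Let $f:\R^n\to[0,f_0]$ be even and measurable, and suppose that $f(y)=0$ for $\|y\|>R$. Then $\int yy^\top f(y)\,dy$ is the mean of a $(1,L)$-sampler with $L=f_0R^2(2\pi eR^2/n)^{n/2}$.
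\end{lemma}

\begin{proof}
Let $\beta_n\le(2\pi e/n)^{n/2}$ be the volume of the unit ball. For a unit vector $x$, put $T(\R x):=\big(n\beta_n\int_0^Rf(sx)s^{n+1}ds\big)\,xx^\top$. Then $\|T\|\le f_0\beta_nR^{n+2}$, and integration in polar coordinates gives the mean.
\end{proof}

\begin{lemma}\label{lem:free}
Let $\epsilon\in(0,1)$ and $\kappa\ge1$, and let $n$ be large in terms of $\epsilon$ and $\kappa$. Let $m\in[0,1]^n$ satisfy $\bar m\ge1/\kappa$, and let $q$ be an integer with $1\le q\le\rho(m)-\epsilon n$. Then $\diag(m)$ is the mean of an $(n-q,2n)$-sampler.
\end{lemma}

Lemma~\ref{lem:free} rests on a resolvent computation, which is given in Appendix~\ref{app:free}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The lower bound in~(i) is Theorem~\ref{thm:lower}(i). For the upper bounds, Theorem~\ref{thm:main}(ii) reduces us to covering a single $w^j$. Put
\begin{equation}\label{eq:normalize}
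w:=w^j/\max_iw^j_i,\qquad\tau:=\min_iw_i/n,\qquad m:=w-\tau\one.
\end{equation}
Since $(1-1/n)w\le m\le w$, we have $D(m)\le D(w)+2$ and $\rho(m)\ge\rho(w)-1$.

We begin with~(ii). If $k>n$, one subspace suffices. Otherwise $q:=n-k+1$ satisfies $1\le q\le\rho(m)-\epsilon n/2$ for large $n$, and $\bar m\ge1/(2\kappa)$. Lemmas~\ref{lem:free} and~\ref{lem:sample} give $\cov_{k-1}(w)=O(n(n/\tau)^5)$. As $\tau\ge n^{-\kappa-1}$, this proves~(ii).

For~(i), note that a positive vector $y$ has $D(y)=\sum_i\phi(y_i/\bar y)$, where $\phi(x):=x-1-\log x\ge0$. Therefore
\begin{equation}\label{eq:partial}
D(y)\ge\sum_{i\in I}\big(\log(\bar y/y_i)-1\big)\qquad\text{for every index set }I.
\end{equation}
Since $\bar w\ge1/n$, this gives $\log(1/\tau)\le D(w)+1+2\log n$. Apply Lemma~\ref{lem:lines} to the uniform density on the box $\prod_i[-\sqrt{3m_i},\sqrt{3m_i}]$, with $R^2=3n\bar m$. The resulting sampler has mean $\diag(m)$, and we may take $L=3n(\pi e/2)^{n/2}e^{D(m)/2}$. Lemma~\ref{lem:sample} then yields
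\[
\log\cov_1(w^j)=O\big(n+D(w^j)\big).
\]
Write $\Lambda:=\Lambda(u)$. Lemma~\ref{lem:spread} shows that $n=O(\Lambda)$, so it remains to prove $D(w^j)\le4\Lambda+5n$.

Split $w^j$ into $p:=(u_i-s_j)_{i\le j}$ and $p':=(s_j-u_i)_{i>j}$. Let $\alpha,\beta,\mu$ be the means of $p,p',w^j$, respectively. Then
\begin{equation}\label{eq:split}
D(w^j)=D(p)+D(p')+j\log(\mu/\alpha)+(n-j)\log(\mu/\beta).
\end{equation}
Entrywise, $\frac12u^{<j+1}\le p\le u^{<j+1}$ and $\frac12u^{>j}\le p'\le u^{>j}$. Hence $D(p)+D(p')\le2\Lambda+n\log2$.

Replacing $u$ by $(-u_n,\dots,-u_1)$ preserves $\Lambda$ and exchanges the roles of $p$ and $p'$, so we may assume $j\alpha\le(n-j)\beta$. Then $n\mu\le2(n-j)\beta$, and the last term of~\eqref{eq:split} is at most $n\log2$.

For the remaining term, let $a:=\lceil j/2\rceil$ and $y:=u^{>a}$. The entries of $y$ with $i>j$ dominate those of $p'$, so $\bar y\ge(n-j)\beta/n\ge\mu/2$. There are at least $j/2$ entries with $a<i\le j+1$, and each is at most $u_a-u_{j+1}\le2p_a\le2j\alpha/a\le4\alpha$. By~\eqref{eq:partial} and $D(y)\ge0$,
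\[
\Lambda\ge D(y)\ge\frac j2\Big(\log\frac{\mu}{8\alpha}-1\Big).
\]
Thus $j\log(\mu/\alpha)\le2\Lambda+n(1+\log8)$. Adding the three estimates gives $D(w^j)\le4\Lambda+5n$.
\end{proof}

\subsection{Specializing the Results to Evenly Spaced Spectra}

For an arithmetic progression, the quantities above can be evaluated explicitly.

\begin{corollary}\label{cor:even}
In~\ref{E1}, let $u=(n-1,\dots,1,0)$ and fix $\epsilon>0$. For all sufficiently large $n$:
\begin{enumerate}[label=(\roman*)]
\item $1.16^n\le\nu_2(u)\le1.25^n$;
\item $\exp(\epsilon^2n/10)\le\nu_k(u)\le1.25^n$ whenever $2\le k\le(1/9-\epsilon)n$;
\item $\nu_k(u)\le n^{O(1)}$ whenever $k\ge n/6$.
\end{enumerate}
\end{corollary}

\begin{example}[An H-polyhedron]
Consider the non-invariant simplex
\[
\calC:=\{u\in\R^n:\ u_n\ge0,\ \ u_i-u_{i+1}\ge1\ (i<n),\ \ u_1\le2n\}.
\]
Formula~\eqref{eq:zhao} gives $\nu_n(\calC)\le2n$. In contrast, $\nu_k(\calC)=2^{\Theta(n)}$ for all $2\le k\le n/10$.

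For the lower bound, the choice $c=-e_n$ shows that $(n-1,\dots,1)$ is a gap vector, and this is the vector used in the proof below. For the upper bound, each of the $n+1$ vertices $u$ of $\calC$ has distinct entries and $\Lambda(u)\le\max_N\log((2n)^N/N!)\le2n$. By~\eqref{eq:zhao}, $\conv\lambda^{-1}(\calC)$ is the convex hull of the $n+1$ compact sets $\conv\lambda^{-1}(u)$. Homogenizing and summing their lifts gives $\nu_2(\calC)\le(n+1)e^{2C_0n}$.
\end{example}

\begin{proof}[Proof of Corollary~\ref{cor:even}]
The gap vector $u^{<n}=(n-1,\dots,1)$ has $D=n\log(e/2)+O(\log n)$ and $\rho=8n/9+O(1)$. Since $\sqrt{e/2}>1.16$, Theorem~\ref{thm:lower} gives the lower bounds in~(i) and~(ii).

The entries of $w^j$ are $\frac12,\frac32,\dots,j-\frac12$ and $\frac12,\frac32,\dots,n-j-\frac12$. With $x:=j/n$ and $y:=1-x$, we have, uniformly in $j$,
\begin{equation}\label{eq:profile}
\frac{\rho(w^j)}n=\frac89\cdot\frac{(x^{3/2}+y^{3/2})^2}{x^2+y^2}+o(1),\qquad
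e^{D(w^j)/n}=\frac e2\cdot\frac{x^2+y^2}{x^xy^y}+o(1).
\end{equation}
Put $\xi:=\sqrt{xy}\in[0,1/2]$. Then $(x^{3/2}+y^{3/2})^2/(x^2+y^2)=(1-3\xi^2+2\xi^3)/(1-2\xi^2)$. This exceeds $15/16$ on the whole interval, because $18\xi^2-32\xi^3\le27/32<1$. Hence $n-\min_j\rho(w^j)\le(1/6-\epsilon_0)n$ for an absolute $\epsilon_0>0$ and large $n$. Theorem~\ref{thm:upper}(ii) with $\kappa=4$ proves~(iii).

Since $\nu_k\le\nu_2$, only the upper bound in~(i) remains. Use the normalization~\eqref{eq:normalize} and put $M:=\diag(m)$. Here $\tau\ge1/(2n^2)$, and $\tr M\ge n/5$ for large $n$. Let $f$ be the centered Gaussian density with covariance $M$, set to zero outside the region
\[
z^\top M^{-1}z\ge n-n^{2/3},\qquad\|z\|^2\le(1+n^{-1/3})\tr M.
\]
By Bernstein's inequality, the discarded mass is $\exp(-\Omega(n^{1/3}))$. By the Cauchy--Schwarz inequality, $\int zz^\top f(z)\,dz$ is therefore within $\tau/(4n)$ of $M$. Also $f\le(2\pi e)^{-n/2}(\det M)^{-1/2}\exp(n^{2/3}/2)$. Lemmas~\ref{lem:lines} and~\ref{lem:sample} give
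\[
\cov_1(w^j)\le\exp\big(D(w^j)/2+O(n^{2/3})\big).
\]
The second function in~\eqref{eq:profile} has maximum $1.547\ldots<1.25^2$, attained where $\min\{x,y\}=0.128\ldots$. Theorem~\ref{thm:main}(ii) completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:fact}}\label{app:fact}

Regard the inequalities defining $\mathcal P$ as LMIs of order one, and add the constant LMI $1\succeq0$. Let $\mathcal Z$ be the feasible set in the variables $(Y,z)$, and let $\zeta_0$ lie in its relative interior. Then $\ker L_i(\zeta_0)\subseteq\ker L_i(\zeta)$ for every $\zeta\in\mathcal Z$, and hence for every $\zeta$ in the affine hull of $\mathcal Z$. Compress each $L_i$ to the range of $L_i(\zeta_0)$, discarding it if this range is zero. The compressed LMIs define $\mathcal Z$ within its affine hull and are strictly feasible.

Strong conic duality now provides $A_i\succeq0$ with $\ell_v(Y)=\sum_i\ip{A_i}{L_i(Y,z)}$ on this affine hull. The constant LMI absorbs the nonnegative number $\inf_{\calS}\ell_v$. The pairs $(v,(A_i))$ with this property form a semialgebraic set, so the $A_i$ can be chosen as semialgebraic functions of $v$~\cite[Chapter~6]{vdD}. For $Y\in\calS$, pick $z$ with $(Y,z)\in\mathcal Z$ and put $B_i(Y):=L_i(Y,z)$.\qed

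\section{Proof of Lemma~\ref{lem:free}}\label{app:free}

The main part of the sampler is the imaginary part of the resolvent of a random compression. Its mean is predicted by subordination in free probability~\cite{Biane}, and we derive the required estimate by the invariance method of Pastur and Vasilchuk~\cite{PV}. All implied constants depend only on $\epsilon$ and $\kappa$.

\medskip\noindent\emph{Step 1: removing small entries.}
Put $\delta:=(\epsilon/(8\kappa))^2$. Let $F$ be the coordinate subspace of the indices with $m_i>\delta$, and let $N:=\dim F$. On these indices put $m'_i:=m_i-(1-\epsilon/8)\delta\in[\epsilon\delta/8,1]$. We have $\sum\sqrt{m'_i}\ge\sum\sqrt{m_i}-n\sqrt\delta$ and $\sum m'_i\le\sum m_i$. As $\sum m_i\ge n/\kappa$, it follows that $\sqrt{\rho(m')}\ge\sqrt{\rho(m)}-\epsilon\sqrt n/8$. Consequently
\begin{equation}\label{eq:room}
N\ge\rho(m')\ge q+\epsilon n/2.
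\end{equation}
If $E$ is uniformly random of codimension $q$ in $\R^n$, then $E\cap F$ is almost surely of codimension $q$ in $F$, and it is uniformly distributed. Steps~2 and~3 take place in $F\cong\R^N$.

\medskip\noindent\emph{Step 2: choice of the resolvent.}
Let $b:=\sqrt\epsilon/2$, $A:=\diag\big(\sqrt{1/m'_i-b^2}\big)$ and $\omega_0:=\mathrm ib$. For $\Imag\omega>0$, define
\[
G(\omega):=\tr(A-\omega)^{-1},\qquad\theta(\omega):=q\,\|(A-\omega)^{-1}\|_F^2/|G(\omega)|^2.
\]
Then
\begin{equation}\label{eq:imag}
\Imag\big(\omega+q/G(\omega)\big)=(1-\theta(\omega))\Imag\omega.
\end{equation}
By construction, $\Imag(A-\omega_0)^{-1}=b\diag(m')$ and $\|(A-\omega_0)^{-1}\|_F^2=\sum m'_i$. Moreover, $\Real G(\omega_0)\ge\sqrt{1-b^2}\sum\sqrt{m'_i}$. With~\eqref{eq:room}, this gives
\[
\theta(\omega_0)\le\frac q{(1-b^2)\rho(m')}\le\frac{1-\epsilon/2}{1-\epsilon/4}\le1-\frac\epsilon4.
\]
Put $z:=\omega_0+q/G(\omega_0)$. Then $\eta:=\Imag z\ge b\epsilon/4$, and both $|z|$ and $\|A\|$ are $O(1)$.

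Let the columns of $V$ be an orthonormal basis of $E\cap F$, and define
\[
R:=V(V^\top AV-z)^{-1}V^\top,\qquad J:=I-(A-z)R.
\]
The matrix $R$ is complex symmetric with $\|R\|\le1/\eta$, and $\Imag R\succeq0$ has range $E\cap F$. Also $\|J\|=O(1)$, $RJ=0$ and $\tr J=q$. Finally, $g:=\Ex\tr R$ satisfies $\Imag g\ge(N-q)\eta/(\|A\|+|z|)^2=\Omega(n)$.

\medskip\noindent\emph{Step 3: the mean of $R$.}
For a real skew-symmetric $S$, replace $V$ by $e^{tS}V$. The derivative of $R$ at $t=0$ is $J^\top SR-RSJ$, and it has mean zero by rotation invariance. Take $S=e_ie_j^\top-e_je_i^\top$, read off the $(i,l)$ entry, and sum over $i$. Using $\tr J=q$ and $RJ=0$, we obtain the $(j,l)$ entry of the identity
\[
\Ex\big[\,qR-(\tr R)J-JR\,\big]=0.
\]
Put $\omega:=z-q/g$, so that $\Imag\omega\ge\eta$. The identity becomes
\[
g\big((A-\omega)\Ex R-I\big)=\Ex\big[JR+(\tr R-g)J\big].
\]
The same derivative shows that $\tr R$ is $O(\sqrt n)$-Lipschitz as a function of the rotation in $SO(N)$, with respect to the Frobenius metric. A $1$-Lipschitz function on $SO(N)$ has variance $O(1/N)$ under Haar measure~\cite[Chapter~5]{Meckes}, so $\Ex|\tr R-g|=O(1)$. Therefore
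\begin{equation}\label{eq:subord}
\|\Ex R-(A-\omega)^{-1}\|=O(1/n).
\end{equation}
Taking traces gives $g=G(\omega)+O(1)$, and hence $z=\omega+q/G(\omega)+O(1/n)$. By~\eqref{eq:imag}, $\theta(\omega)\le1$ for large $n$. Subtracting the definition of $z$, we get
\[
(\omega-\omega_0)\Big(1-\frac{q\tr\big[(A-\omega)^{-1}(A-\omega_0)^{-1}\big]}{G(\omega)G(\omega_0)}\Big)=O(1/n).
\]
By the Cauchy--Schwarz inequality, the fraction has modulus at most $\sqrt{\theta(\omega)\theta(\omega_0)}\le\sqrt{1-\epsilon/4}$. Thus $\omega=\omega_0+O(1/n)$. Extend $T_1(E):=b^{-1}\Imag R$ by zero to $\R^n$. This is a sampler of norm $O(1)$, and by~\eqref{eq:subord} its mean on $F$ is within $O(1/n)$ of $\diag(m')$.

\medskip\noindent\emph{Step 4: making the mean exact.}
Let $H:=\diag(m)-\Ex T_1$. Its eigenvalues lie in $[0,\delta]$ on $F^\perp$, and in $[(1-\epsilon/4)\delta,\delta]$ on $F$ for large $n$. So $H\succeq0$, and~\eqref{eq:room} gives $\tr H\ge(q+1)\delta\ge(q+1)\|H\|$.

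The matrix $(q+1)H/\tr H$ thus has eigenvalues in $[0,1]$ that sum to $q+1$. It is therefore a convex combination $\sum_l\alpha_l\Pi_{F_l}$ with $\dim F_l=q+1$. Almost surely $F_l\cap E$ is a line, uniformly distributed in $F_l$, so $\Ex\,\Pi_{F_l\cap E}=\Pi_{F_l}/(q+1)$. Hence $T_2(E):=(\tr H)\sum_l\alpha_l\Pi_{F_l\cap E}$ has mean $H$ and norm at most $n$. For large $n$, the sum $T_1+T_2$ is the required sampler.\qed

\end{document}
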